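# On the Recovery Limit of Greedy Pursuit with Arbitrary Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) recovers all $K$-sparse signals from $O(K^2\log n)$ measurements without a false selection, and from $O(K\log n)$ measurements if $O(K)$ false selections are tolerated. We show that such a tradeoff is unavoidable for every sensing matrix and every selection rule with convex decision regions. For $n\ge 2m$, a rule that always finds even one support index needs either $m=\Omega(K^2)$ measurements or $\exp(\Omega(K/\log^3(em/K)))$ regions. Moreover, once $m$ slightly exceeds $K\log n$, OMP, orthogonal least squares and related methods make $\Omega(K^2/m)$ false selections in the worst case, up to integer rounding. This determines, within a factor $O(\log n)$, the fewest measurements with which OMP can succeed in $K+L$ iterations, for all $L$ up to nearly $K/\log n$.**

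***Index Terms*—Compressed sensing, greedy algorithm, orthogonal matching pursuit (OMP), false selection, lower bound, convex set.**

## I. Introduction

### A. Greedy Pursuit and Its Decision Regions

A greedy algorithm recovers a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf\Phi\mathbf x,\qquad \mathbf\Phi=[\varphi_1,\dots,\varphi_n]\in\mathbb R^{m\times n},\tag{1}$$

by collecting its support a few indices at a time. The standard example is OMP, which selects the column most correlated with the residual and then projects out all selected columns. We call a selected index *false* if it lies outside the support.

Improving on Davenport and Wakin [2], Wang and Shim [1] proved that OMP makes no false selection if the restricted isometry constant satisfies $\delta_{K+1}<1/(\sqrt K+1)$; see also [3]. Mo [4] found the sharp threshold $1/\sqrt{K+1}$. Gaussian matrices meet these conditions with $O(K^2\log n)$ rows. In contrast, $O(K\log n)$ rows suffice if OMP runs for $30K$ iterations [5], or even $\lceil 2.8K\rceil$ iterations [6].

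The proof in [1] reduces every iteration to the first, so the whole difficulty is to find *one* support index with certainty. That paper closes by asking for a "lossy" bound for OMP and its variants. Two questions follow. Can a better matrix or a better rule find one index from far fewer than $K^2$ measurements? If not, how many false selections must be accepted?

The counterexamples in [1], [3], [4] do not settle these questions, since they only exhibit a bad matrix with a given isometry constant. Rauhut's impossibility result [7] concerns OMP and thresholding with random Fourier samples. The closest result we know for arbitrary matrices is due to Garg, Kleinberg and Peng [8]. They show that a *linear* decoder with small error in *every* coordinate needs $\Omega(K^2\log(n/K)/\log K)$ measurements when $n\gtrsim K^3$. We know of no earlier bound of this kind that allows false selections or covers adaptive rules.

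Our answer uses only one property of the algorithm. A *convex rule* is a partition of $\mathbb R^m$ into convex regions $\Omega_1,\dots,\Omega_N$, together with lists $S_1,\dots,S_N\subseteq\{1,\dots,n\}$. On input $\mathbf y\in\Omega_a$ it returns $S_a$. The regions need not be closed or polyhedral, and the rule may depend on $\mathbf\Phi$ and $K$ in any way.

We call $\mathbf\Phi$ *admissible* if every $K$ of its columns are linearly independent. Otherwise no algorithm can recover all $K$-sparse vectors. We assume nothing about column norms or conditioning.

*Theorem 1 (**Recovery limit of convex rules**):* For each integer $\lambda\ge2$ there is $c=c(\lambda)\in(0,1]$ with the following property. Let $\mathbf\Phi$ be admissible with $n\ge\lambda m$, and let a convex rule satisfy

$$\ln(eN)\le \frac{cK}{\ln^3(em/K)},\qquad \max_a|S_a|\le \frac{cK^2}{m}.\tag{2}$$

Then there is a vector $\mathbf x$ with exactly $K$ nonzero entries such that the list $S$ returned on $\mathbf\Phi\mathbf x$ satisfies

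$$|S\cap\operatorname{supp}(\mathbf x)|\le \frac{1.3}{\lambda}\,|S|.\tag{3}$$

For $\lambda=2$, at least 35% of the list is false, and a list consisting of one index is wrong. For $\lambda=13$, at least 90% of the list is false.

To apply the theorem, define a *convex pursuit of width $B$* to be a deterministic procedure that runs in rounds, as follows. Each round has at most $B$ outcomes and selects at most one index, determined by the outcomes so far. The inputs producing any given sequence of outcomes must form a convex set.

This holds whenever each round takes the largest of at most $B$ affine functions of $\mathbf y$, chosen according to the earlier outcomes, with ties broken in a fixed order. Table I gives examples, all of width at most $2n+1$. Such polyhedral descriptions are familiar from post-selection inference [14].

TABLE I
Examples of Convex Pursuits ($\mathbf P_U^\perp$ projects out the selected columns)

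| Algorithm | Scores compared in one round |
|---|---|
| OMP | $\pm\langle\varphi_j,\mathbf P_U^\perp\mathbf y\rangle$, $j\notin U$ |
| Orthogonal least squares | OMP scores divided by $\lVert\mathbf P_U^\perp\varphi_j\rVert_2$, where this is nonzero |
| Matching pursuit | $\pm\langle\varphi_j,\mathbf r\rangle$, where $\mathbf r$ is linear in $\mathbf y$ given the past |
| OMP with a sensing dictionary [11] | $\pm\langle\psi_j,\mathbf P_U^\perp\mathbf y\rangle$ for arbitrary $\psi_j$ |
| Generalized OMP [12] | OMP scores, with the residual frozen for several rounds |
| LARS and homotopy [13] | $0$, and $-\alpha(\mathbf y)/\beta$ for each constraint $\alpha(\mathbf y)+\tau\beta\ge0$ with $\beta>0$ on the current path segment ($\tau$ is the penalty) |

*Theorem 2 (**Lossy bound**):* There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\mathbf\Phi$ be admissible with $n\ge2m$, let $B\ge2$, and suppose that

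$$Q=\left\lfloor c_1\min\left\{\frac{K^2}{m},\ \frac{K}{\ln B\,\ln^3(em/K)}\right\}\right\rfloor\ge1.\tag{4}$$

For every convex pursuit of width $B$ there is a vector with exactly $K$ nonzero entries such that, for every $L\ge0$, more than $Q/3-L$ of its support indices remain unselected after $K+L$ rounds.

*Proof:* Take $c_1=c(2)/3$. The first $Q\le K$ rounds form a convex rule with lists of size at most $Q$ and with $\ln(eN)\le3Q\ln B$. By Theorem 1, they find at most $0.65Q$ support indices of some such vector. The remaining rounds add at most $K+L-Q$. ■

If $B$ is polynomial in $n$, the minimum in (4) is $K^2/m$ as soon as $m\gtrsim K\ln n\,(\ln\ln n)^3$.

### B. The Sharpness of the Bound

OMP itself comes within a factor $O(\ln n)$ of the loss $K^2/m$. The following supporting result is proved in Section III.

*Theorem 3 (**Achievability**):* There is an absolute constant $C_1$ with the following property. Let $0\le L<K$ and $n\ge2K$, and let $\mathbf\Phi$ have independent $\mathcal N(0,1/m)$ entries, where

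$$m\ge \frac{C_1K^2\ln n}{L+1}.\tag{5}$$

With probability at least $1-n^{-K}$, OMP recovers every $K$-sparse vector after at most $L$ false selections.

The next two examples show that neither condition in (2) can be relaxed by much.

*Example 1 (The order $K^2$ is optimal):* Let $m\le8K^2$ be a power of two exceeding $(2K-1)^2$, and let $\mathbf\Phi=[\mathbf I,\mathbf H/\sqrt m]$ with $\mathbf H$ a Hadamard matrix. The coherence is $1/\sqrt m<1/(2K-1)$, so the first index chosen by OMP is always correct [9]. This rule has at most $4m$ regions.

*Example 2 (The exponent $K$ is optimal up to logarithms):* Apply Theorem 3 with $L=K-1$, so that $m=O(K\ln n)$. Run OMP for $2K-1$ rounds, and then return the index of the largest least squares coefficient in magnitude. This rule always finds a support index of a nonzero $K$-sparse vector, and it has $\ln N\le2K\ln(2n)$.

### C. Dimension of the Sensing Matrices Required for Perfect Reconstruction

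*Corollary 4 (**Measurements versus iterations**):* Put $c_2=c_1/3$. Let $0\le L<K$ and $B\ge2$ satisfy

$$(L+1)\,\ln B\,\ln^3\frac{eK}{L+1}\le c_2K.\tag{6}$$

Suppose that, for an admissible matrix, a convex pursuit of width $B$ selects the whole support of every $K$-sparse vector within $K+L$ rounds. Then $m\ge\min\{n/2,\ c_2K^2/(L+1)\}$.

*Proof:* Otherwise $n\ge2m$ and $m/K\le K/(L+1)$, and both terms of the minimum in (4) are at least $(L+1)/c_2$. Hence $Q\ge3(L+1)$, contradicting Theorem 2. ■

Let $m^*(K,L,n)$ be the fewest rows of any matrix for which OMP recovers all $K$-sparse vectors within $K+L$ iterations. For $n\ge16$, condition (6) with $B=2n$ holds whenever $L+1$ is at most a small constant times $K/(\ln n\,(\ln\ln n)^3)$. In this range, with $n\ge 2K$,

$$\min\left\{\frac n2,\ \frac{c_2K^2}{L+1}\right\}\le m^*(K,L,n)\le\min\left\{n,\ \left\lceil\frac{C_1K^2\ln n}{L+1}\right\rceil\right\}.\tag{7}$$

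For instance, if $n\ge K^2$ is polynomial in $K$, then $K^{3/2+o(1)}$ measurements are necessary and sufficient for $K+\sqrt K$ iterations. No convex pursuit of polynomial width improves this exponent.

## II. Proof of Theorem 1

We feed the rule a *dense* random signal whose entries have many scales. Some region receives probability at least $1/(2N)$. Conditional expectations stay inside a convex set, and we combine them to find an *exactly sparse* signal in that region. A null vector of $\mathbf\Phi$ removes most of the region's list from the support.

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $\mathbf e_i$ for the coordinate vectors, and a prime for the transpose. The letter $C$ denotes absolute constants. We use the standard fact that an integrable random vector with values in a convex subset of $\mathbb R^d$ has its mean in that set.

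Fix an integer $J\ge1$ and put $A=2^J$. In $\mathbb R^d$ define jumps and intensities by

$$\mathcal V=\{\pm2^j\mathbf e_i:0\le j\le J,\ 1\le i\le d\},\qquad \nu(\mathbf v)=\|\mathbf v\|^{-2}.$$

A *Poisson sum with intensity $\mu$* is a vector $\sum_{\mathbf v\in\mathcal V}N_{\mathbf v}\mathbf v$, where the $N_{\mathbf v}$ are independent Poisson variables with means $\mu(\mathbf v)$. Let $\mathbf Y$ be a Poisson sum with intensity $\nu$. Let $\mathbf W$ be independent of $\mathbf Y$ and uniform on $[0,A^{-2}]^d$. Our test signal is

$$\mathbf X=\mathbf Y+\mathbf W.\tag{8}$$

It has a density. Its coordinates are independent, and their common law does not depend on $d$.

### B. Lemmas

The first lemma is the only place where the matrix enters. Its rescaling step is a version of the normalization of Barthe [15] and Forster [16].

*Lemma 5 (Null vectors with prescribed entries):* Let $\mathbf\Phi$ be admissible with $n\ge\lambda m$. There are a set $\Lambda$ of $d$ columns, $\lambda K\le d\le\lambda m$, and a positive diagonal matrix $\mathbf\Delta$ such that $\mathbf\Theta=\mathbf\Phi_\Lambda\mathbf\Delta$ has the following property. For every $S\subseteq\Lambda$ and $\xi\in\mathbb R^S$, some $\mathbf h\in\ker\mathbf\Theta$ satisfies

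$$\|\mathbf h\|\le60\lambda\|\xi\|,\qquad |\{i\in S:h_i\ne\xi_i\}|\le1.3|S|/\lambda.\tag{9}$$

*Proof:* Among nonempty subsets of the first $\lambda m$ columns, choose $\Lambda$ to minimize rank divided by size. Write this ratio as $\rho=r/d\le1/\lambda$. The columns in $\Lambda$ are dependent, so admissibility gives $r\ge K$, and hence $d\ge\lambda K$.

Let $\mathbf\Psi=[\psi_i]$ consist of $r$ independent rows of $\mathbf\Phi_\Lambda$, and set

$$F(\mathbf s)=\ln\det\Big(\sum_i e^{s_i}\psi_i\psi_i'\Big)-\rho\sum_i s_i.$$

We claim that $F$ is bounded below. Order the indices so that $s_1\ge\dots\ge s_d$, and choose a column basis $\Gamma$ greedily in this order. The number $b_k$ of its elements among the first $k$ indices is the rank of those columns. Thus $b_k\ge\rho k$ and $b_d=\rho d$, and

$$\sum_{i\in\Gamma}s_i-\rho\sum_i s_i=\sum_{k<d}(b_k-\rho k)(s_k-s_{k+1})\ge0.$$

The Cauchy–Binet formula now gives $F(\mathbf s)\ge\ln\big((\det\mathbf\Psi_\Gamma)^2\big)$. There are finitely many bases, so the claim follows.

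A minimizer of $F(\mathbf s)+(0.02/\lambda)\sqrt{1+\|\mathbf s\|^2}$ therefore exists, and it satisfies $\|\nabla F\|\le0.02/\lambda$. At this point let $\mathbf\Delta=\operatorname{diag}(e^{s_i/2})$, and let $\mathbf P$ be the orthogonal projection onto the row space of $\mathbf\Theta$. Since $\partial_iF=P_{ii}-\rho$, we have $P_{ii}\le1.02/\lambda$.

Fix $S$ and $\xi$. By the trace bound, the principal submatrix $\mathbf P_{SS}$ has at most $17|S|/(15\lambda)$ eigenvalues above $0.9$. Consider the polytope of all $\theta\in[-6\lambda,1]^S$ for which $\tilde\xi=(\theta_i\xi_i)_{i\in S}$ is orthogonal to the corresponding eigenvectors. Choose a vertex maximizing $\sum_i\theta_i$.

At a vertex, at most $17|S|/(15\lambda)$ coordinates lie strictly between their bounds. Since $\theta=0$ is feasible, $\sum_i\theta_i\ge0$, so at most $|S|/(6\lambda)$ coordinates equal $-6\lambda$. Hence $\theta_i=1$ with at most $1.3|S|/\lambda$ exceptions.

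The vector $\tilde\xi$ lies in the span of eigenvectors with eigenvalues at most $0.9$. We can therefore solve $(\mathbf I-\mathbf P_{SS})\zeta=\tilde\xi$ with $\|\zeta\|\le10\|\tilde\xi\|\le60\lambda\|\xi\|$. Extend $\zeta$ by zeros and take $\mathbf h=(\mathbf I-\mathbf P)\zeta$. Then $\mathbf\Theta\mathbf h=0$, $\mathbf h_S=\tilde\xi$ and $\|\mathbf h\|\le\|\zeta\|$. ■

*Lemma 6 (Size of the test signal):* With probability at least $1/2$, $\mathbf X$ belongs to the convex set

$$G=\{\mathbf u:\operatorname{dist}(\mathbf u,[-5A,5A]^d)\le7\sqrt d/A\}.$$

*Proof:* Put $\tau=(\ln A)/A$. Since $(\cosh z-1)/z^2$ increases for $z>0$,

$$\ln\mathbb Ee^{\tau Y_i}=\sum_{j=0}^J2\cdot4^{-j}\big(\cosh(\tau2^j)-1\big)\le\frac{2(J+1)}{A^2}\big(\cosh(\ln A)-1\big)\le\frac{J+1}{A}\le1.$$

By symmetry, $\Pr(|Y_i|\ge zA)\le2eA^{-z}$. Consequently

$$\mathbb E(|X_i|-5A)_+^2\le\mathbb E(|Y_i|-4A)_+^2\le\frac{4e}{A^2}\int_0^\infty zA^{-z}\,dz\le\frac{23}{A^2}.$$

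Sum over $i$ and apply Markov's inequality. ■

The next lemma is the main step. Bounding conditional means by entropy is an idea from Marton's work on concentration [17]. The doubling step is modeled on the passage to a spread family in [18].

*Lemma 7 (Approximate sparse correction):* Let $D\subseteq\mathbb R^d$ be convex with $\Pr(\mathbf Y\in D)\ge e^{-t}$, where $t\ge1$. For every $\mathbf g\in\mathbb R^d$ there are $\mathbf s,\mathbf f$ such that $\mathbf g+\mathbf s+\mathbf f\in D$ and

$$\|\mathbf s\|_0\le5\|\mathbf g\|^2+\frac{2\sqrt d}{A}\|\mathbf g\|+5t,\qquad \|\mathbf f\|\le4\sqrt{(J+1)t}.\tag{10}$$

*Proof:* Obtain $\tilde{\mathbf g}$ from $\mathbf g$ by setting the entries of magnitude greater than $1$ to zero. This changes at most $\|\mathbf g\|^2$ entries.

For each $i$ with $\tilde g_i\ne0$, take the largest $j\in\{0,\dots,J\}$ with $|\tilde g_i|\le2^{-j}$. Give the jump $-\operatorname{sign}(\tilde g_i)2^j\mathbf e_i$ the intensity $\mu=|\tilde g_i|2^{-j}$, and put $\mu=0$ on all other jumps. This intensity is at most $2\tilde g_i^2$ if $j<J$, and it equals $|\tilde g_i|/A$ if $j=J$. Thus

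$$\mu\le\nu,\qquad \sum_{\mathbf v}\mu(\mathbf v)\mathbf v=-\tilde{\mathbf g},\qquad |\mu|:=\sum_{\mathbf v}\mu(\mathbf v)\le2\|\mathbf g\|^2+\frac{\sqrt d}{A}\|\mathbf g\|.$$

Write $\mathbf Y=\mathbf U+\mathbf V$, where $\mathbf U$ and $\mathbf V$ are independent Poisson sums with intensities $\mu$ and $\omega=\nu-\mu$. Then $\mathbb E\mathbf V=\tilde{\mathbf g}$. Define $p(\mathbf u)=\Pr(\mathbf u+\mathbf V\in D)$.

The number of jumps in $\mathbf U$ is Poisson with mean $|\mu|$. By the exponential Markov inequality, it exceeds $2|\mu|+t+1$ with probability at most $e^{-t-1}$. Since $\mathbb Ep(\mathbf U)\ge e^{-t}$, some $\mathbf u$ satisfies

$$\|\mathbf u\|_0\le2|\mu|+t+1,\qquad p(\mathbf u)\ge e^{-t}/2.$$

As long as some $\mathbf v\in\mathcal V$ has $p(\mathbf u+\mathbf v)>2p(\mathbf u)$, replace $\mathbf u$ by $\mathbf u+\mathbf v$. This happens at most $1+t/\ln2$ times. At the end,

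$$\|\mathbf u\|_0\le2|\mu|+5t,\qquad p(\mathbf u)\ge e^{-2t},\qquad \kappa_{\mathbf v}:=\frac{p(\mathbf u+\mathbf v)}{p(\mathbf u)}\in[0,2]\ \text{ for all }\mathbf v.$$

Let $\mathcal E$ be the event $\mathbf u+\mathbf V\in D$, and let $N_{\mathbf v}$ be the jump counts of $\mathbf V$. A Poisson variable $Z$ satisfies $\mathbb E[Z\phi(Z)]=\mathbb EZ\cdot\mathbb E\phi(Z+1)$. Hence $\mathbb E[N_{\mathbf v}\mid\mathcal E]=\omega(\mathbf v)\kappa_{\mathbf v}$. By convexity, $D$ contains

$$\mathbb E[\mathbf u+\mathbf V\mid\mathcal E]=\mathbf u+\tilde{\mathbf g}+\mathbf f,\qquad \mathbf f=\sum_{\mathbf v}\omega(\mathbf v)(\kappa_{\mathbf v}-1)\mathbf v.$$

The vector $\mathbf s=\mathbf u+\tilde{\mathbf g}-\mathbf g$ satisfies the first bound in (10).

To bound $\mathbf f$, put $\theta_{\mathbf v}=(\kappa_{\mathbf v}-1)/2$ and

$$\sigma=\sum_{\mathbf v}\omega(\mathbf v)\theta_{\mathbf v}^2,\qquad H=\sum_{\mathbf v}\theta_{\mathbf v}\big(N_{\mathbf v}-\omega(\mathbf v)\big).$$

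Then $\mathbb E[H\mid\mathcal E]=2\sigma$. Also $\mathbb Ee^H\le e^\sigma$, because $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1/2$. Jensen's inequality gives

$$e^{2\sigma}\le\mathbb E[e^H\mid\mathcal E]\le e^{\sigma+2t},$$

so $\sigma\le2t$. The jumps along any one coordinate satisfy $\sum\omega(\mathbf v)\|\mathbf v\|^2\le2(J+1)$. The Cauchy–Schwarz inequality in each coordinate therefore gives $\|\mathbf f\|^2\le2(J+1)\cdot4\sigma\le16(J+1)t$. ■

Iterating Lemma 7 shrinks the dense error but does not remove it. The next lemma absorbs what remains. Its proof uses the cell-counting argument of Rudelson and Vershynin [19].

*Lemma 8 (Absorbing a small error):* Let $M\ge2$ be an integer, and let $D\subseteq[0,M]^d$ be convex with volume at least $e^{-t}M^d$. There is $\mathbf z\in D$ such that, whenever $\|\mathbf f\|_\infty\le1/2$, some point of $D$ differs from $\mathbf z+\mathbf f$ in at most $2d/M+t+1$ coordinates.

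*Proof:* By averaging, there is $\mathbf b\in[0,1)^d$ for which

$$F=\{\mathbf p\in\{0,\dots,M-1\}^d:\mathbf b+\mathbf p\in D\}$$

has at least $e^{-t}M^d$ points. A *cell* of $F$ is a set of coordinates $\Gamma$ together with a cube $\prod_{i\in\Gamma}[a_i,a_i+1]$, $a_i\in\mathbb Z$, contained in the projection of $\operatorname{conv}F$ onto $\mathbb R^\Gamma$. The choice $\Gamma=\emptyset$ counts as one cell.

We show by induction that a nonempty finite set $F\subset\mathbb Z^d$ has at least $|F|$ cells. This is clear for one point. Otherwise split $F$ into two nonempty parts by $p_i\le a$ and $p_i\ge a+1$, for some $i$ and some integer $a$. A cell of either part is a cell of $F$. A cell common to both parts cannot involve coordinate $i$. By convexity, its product with $[a,a+1]$ is a cell of $F$, and this product belongs to neither part. So $F$ has at least as many cells as the two parts have in total, which completes the induction.

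Each $\Gamma$ carries at most $(M-1)^{|\Gamma|}$ cells. The number of cells omitting more than $2d/M+t+1$ coordinates is thus at most

$$M^d\Pr\big(\operatorname{Bin}(d,1/M)>2d/M+t+1\big)\le e^{-t-1}M^d<|F|.$$

Hence some cell omits at most $2d/M+t+1$ coordinates. Take $\mathbf z=\mathbf b+\mathbf p$, where $\mathbf p\in\operatorname{conv}F$ projects to the center of that cell. ■

*Lemma 9 (Exact sparse correction):* Let $D\subseteq\{\mathbf u\in\mathbb R^d:\|\mathbf u\|\le R\}$ be open and convex with $\Pr(\mathbf X\in D)\ge e^{-t}$, where $t\ge1$. For every $\mathbf h\in\mathbb R^d$ there is $\mathbf u\in D$ with

$$\|\mathbf u-\mathbf h\|_0\le C\left(\|\mathbf h\|^2+\frac d{A^2}+\frac{R^2}{A^4}+J^3t\right).\tag{11}$$

*Proof:* We use the two summands of (8) separately.

First fix a value $\mathbf w$ of $\mathbf W$ with $\Pr(\mathbf Y+\mathbf w\in D)\ge e^{-t}$, and apply Lemma 7 to $D-\mathbf w$. For every $\mathbf g$ we obtain a point

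$$\mathbf g+\mathbf s+\mathbf f\in D,\qquad \|\mathbf f\|\le\eta:=4\sqrt{(J+1)t}+\sqrt d/A^2,\tag{12}$$

with $\|\mathbf s\|_0$ bounded as in (10).

Next fix a value of $\mathbf Y$ given which $\mathbf X\in D$ has probability at least $e^{-t}$. Then $D$ fills at least this fraction of a cube of side $A^{-2}$. Rescale that cube and apply Lemma 8 with $M=A^2$. We obtain $\mathbf z\in D$ such that

$$\|\mathbf f\|_\infty\le\tfrac12A^{-4}\ \Longrightarrow\ \mathbf z+\mathbf f+\mathbf s\in D\ \text{ for some }\mathbf s\text{ with }\|\mathbf s\|_0\le2d/A^2+2t.\tag{13}$$

Put $k_0=6J+1$ and $Z=1-2^{-k_0}+A^{-2}\le2$. Start from $\mathbf g_1=2(Z\mathbf h-A^{-2}\mathbf z)$. For $k=1,\dots,k_0$, use (12) to define

$$\mathbf u_k=\mathbf g_k+\mathbf s_k+\mathbf f_k\in D,\qquad \mathbf g_{k+1}=-2\mathbf f_k.$$

The errors telescope:

$$\sum_{k=1}^{k_0}2^{-k}\mathbf u_k=Z\mathbf h-A^{-2}\mathbf z+\sum_{k=1}^{k_0}2^{-k}\mathbf s_k+\tfrac12A^{-6}\mathbf f_{k_0}.\tag{14}$$

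At most $\eta^2$ entries of $\mathbf f_{k_0}$ exceed $1$ in magnitude. Apply (13) to $-\tfrac12A^{-4}\mathbf f_{k_0}$ with those entries set to zero. This gives

$$\mathbf u_0=\mathbf z-\tfrac12A^{-4}\mathbf f_{k_0}+\mathbf s_0\in D,\qquad \|\mathbf s_0\|_0\le\eta^2+2d/A^2+2t.$$

The convex combination

$$\mathbf u=\frac1Z\Big(A^{-2}\mathbf u_0+\sum_{k=1}^{k_0}2^{-k}\mathbf u_k\Big)$$

lies in $D$. By (14), $\mathbf u-\mathbf h$ is a linear combination of $\mathbf s_0,\dots,\mathbf s_{k_0}$.

It remains to count. We have $\|\mathbf g_1\|\le4\|\mathbf h\|+2R/A^2$, $\|\mathbf g_k\|\le2\eta$ for $k\ge2$, and $t\le\eta^2$. So (10) gives

$$\|\mathbf s_1\|_0\le6\|\mathbf g_1\|^2+\frac d{A^2}+5t,$$

$$\sum_{k=2}^{k_0}\|\mathbf s_k\|_0\le k_0\Big(25\eta^2+\frac{4\eta\sqrt d}{A}\Big)\le29k_0^2\eta^2+\frac d{A^2}.$$

Finally, $k_0^2\eta^2\le C(J^3t+d/A^2)$ because $J\le A$. This proves (11). ■

### C. Proof of the Main Theorem

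Take $\Lambda$, $d$, $\mathbf\Delta$ and $\mathbf\Theta$ from Lemma 5. Put $t=\ln(eN)$ and $Q=cK^2/m$. Admissibility gives $K\le m$, so $Q\le K$. Let $\mathbf X\in\mathbb R^\Lambda$ be the test signal (8). The value of $J$ is fixed below and depends only on $m$, $K$ and $\lambda$.

The $N$ convex sets $\{\mathbf u\in G:\mathbf\Theta\mathbf u\in\Omega_a\}$ cover $G$. By Lemma 6, one of them contains $\mathbf X$ with probability at least $1/(2N)\ge e^{-t}$. Fix this $a$, and let $D^*$ be the interior of that set. It has the same probability, since $\mathbf X$ has a density and the boundary of a convex set has measure zero.

Put $S=S_a\cap\Lambda$. The coordinates of $\mathbf X$ are independent, so there is $\xi\in\mathbb R^S$ for which the open convex slice

$$D=\{\mathbf u\in\mathbb R^{\Lambda\setminus S}:(\xi,\mathbf u)\in D^*\}$$

satisfies $\Pr(\mathbf X_{\Lambda\setminus S}\in D)\ge e^{-t}$. Since $D^*\subseteq G$,

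$$\|\xi\|\le5A\sqrt Q+7\sqrt d/A,\qquad \|\mathbf u\|\le7A\sqrt d\quad\text{for }\mathbf u\in D.\tag{15}$$

Let $\mathbf h\in\ker\mathbf\Theta$ be given by Lemma 5 for $S$ and $\xi$. Apply Lemma 9 to $D$ and $\mathbf h_{\Lambda\setminus S}$ to obtain $\mathbf u\in D$, and set

$$\tilde{\mathbf x}=(\xi,\mathbf u)-\mathbf h.$$

Then $\mathbf\Theta\tilde{\mathbf x}=\mathbf\Theta(\xi,\mathbf u)\in\Omega_a$. By (9), $\tilde{\mathbf x}$ has at most $1.3|S|/\lambda$ nonzero entries in $S$. Combining (9), (11), (15) and $d\le\lambda m$, we get

$$\|\tilde{\mathbf x}\|_0\le C_\lambda\left(QA^2+\frac m{A^2}+J^3t\right),\tag{16}$$

where $C_\lambda\ge1$ depends only on $\lambda$.

Let $J\ge1$ be the least integer with $A^2\ge3C_\lambda m/K$. Then $A^2\le12C_\lambda m/K$, and so $J\le C_\lambda'\ln(em/K)$ for some $C'_\lambda$ depending only on $\lambda$. By (2) and (16),

$$\|\tilde{\mathbf x}\|_0\le\Big(12C_\lambda^2c+\tfrac13+C_\lambda(C_\lambda')^3c\Big)K,$$

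which is at most $K$ for small enough $c=c(\lambda)$.

Since $D$ is open and $|\Lambda\setminus S|\ge K$, a small perturbation of $\mathbf u$ within $D$ makes $\|\tilde{\mathbf x}\|_0$ exactly $K$. Let $\mathbf x$ equal $\mathbf\Delta\tilde{\mathbf x}$ on $\Lambda$ and zero elsewhere. Then $\mathbf\Phi\mathbf x\in\Omega_a$, and the list $S_a$ satisfies (3). ■

## III. Discussions

### A. Revisiting OMP

The first-step estimate of [1] bounds the largest correlation below by order $1/\sqrt K$ for a normalized signal. This estimate survives false selections. For a Gaussian matrix, each false selection is therefore a rare event.

*Proof of Theorem 3:* Put $q=L+1\le K$. For $m\ge CK\ln n$, a Gaussian matrix satisfies

$$\tfrac12\|\mathbf v\|^2\le\|\mathbf\Phi\mathbf v\|^2\le\tfrac32\|\mathbf v\|^2\quad\text{for all $2K$-sparse }\mathbf v\tag{17}$$

with probability at least $1-n^{-K}/2$ [20].

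Assume (17). Suppose that, on some $\mathbf x$ with $k\le K$ nonzero entries, OMP selects $q$ false indices $j_1,\dots,j_q$ before its residual vanishes. List the support as $i_1,\dots,i_k$ in order of selection, with unselected indices last. For $0\le b<k$, let $\mathbf v^b$ be the restriction of $\mathbf x$ to $\{i_{b+1},\dots,i_k\}$, scaled to unit norm.

Just before $j_l$ is chosen, the selected set is $U_l=\{i_1,\dots,i_{b_l},j_1,\dots,j_{l-1}\}$ for some $b_l<k$. The residual is a positive multiple of $\mathbf r_l=\mathbf P_{U_l}^\perp\mathbf\Phi\mathbf v^{b_l}$. By (17) and the selection rule,

$$\tfrac12\le\|\mathbf r_l\|^2=\langle\mathbf\Phi\mathbf v^{b_l},\mathbf r_l\rangle\le\sqrt K\,|\langle\varphi_{j_l},\mathbf r_l\rangle|.\tag{18}$$

We now discretize all the vectors $\mathbf v^b$ at once. They satisfy

$$\mathbf v^b=\sin\theta_b\,\mathbf e_{i_{b+1}}+\cos\theta_b\,\mathbf v^{b+1},\qquad \mathbf v^{k-1}=\pm\mathbf e_{i_k},$$

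with $|\theta_b|\le\pi/2$. Round the angles to a grid of spacing $1/(6K^{3/2})$. The same recursion then produces unit vectors $\tilde{\mathbf v}^b$. Each step adds at most the grid spacing to the error, so $\|\tilde{\mathbf v}^b-\mathbf v^b\|\le1/(6\sqrt K)$.

Put $\tilde{\mathbf r}_l=\mathbf P_{U_l}^\perp\mathbf\Phi\tilde{\mathbf v}^{b_l}$. By (17) and (18), $|\langle\varphi_{j_l},\tilde{\mathbf r}_l\rangle|\ge1/(4\sqrt K)$ and $\|\tilde{\mathbf r}_l\|^2\le3/2$. Hence $Z_l=\sqrt m\,\langle\varphi_{j_l},\tilde{\mathbf r}_l\rangle/\|\tilde{\mathbf r}_l\|$ satisfies

$$Z_l^2\ge\frac m{24K},\qquad l=1,\dots,q.\tag{19}$$

There are at most $n^{CK}$ choices of $k$, the ordered indices, the numbers $b_l$, the sign and the rounded angles. Fix one such choice, without conditioning on (17). The vector $\tilde{\mathbf r}_l$ is almost surely nonzero, and it depends only on the support columns and on $\varphi_{j_1},\dots,\varphi_{j_{l-1}}$. Conditionally on these columns, $Z_l$ is standard normal. So (19) has probability at most $e^{-qm/(48K)}$. By (5), the union over all choices has probability at most $n^{-K}/2$ if $C_1$ is large.

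Outside these events, the residual vanishes after at most $L$ false selections. The estimate then differs from $\mathbf x$ by a $2K$-sparse null vector of $\mathbf\Phi$, which is zero by (17). ■

### B. Look-Ahead and Backtracking

Theorem 1 also covers algorithms that revise their choices. Suppose that a convex pursuit of polynomial width explores, deletes and reselects indices, and finally names a single index. If $n\ge2m$ and $m\le cK^2$, that index can be false unless the pursuit uses $\Omega(K/(\ln n\,\ln^3(em/K)))$ rounds. By Example 2, $2K$ rounds suffice to recover the whole signal from a suitable matrix.

Below $cK^2$ measurements, then, being sure of one support index takes nearly as many rounds as finding all of them. This is consistent with the design of CoSaMP [21] and subspace pursuit [22], which collect order $K$ candidates before pruning.

### C. Scope of the Result

The lower bounds concern real matrices, deterministic rules and the worst-case signal. They do not conflict with the recovery of a fixed signal from $O(K\log n)$ random measurements [10]. Rules that compare Euclidean norms of several residuals can have nonconvex regions and are not covered in general. The loss in Theorem 2 counts indices and does not bound the Euclidean error. We have not closed the factor $\ln n$ in (7), and we do not know whether the factor $\ln^3(em/K)$ in (2) is needed.

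## IV. Conclusion

The quadratic measurement count in the analysis of OMP reflects a limit shared by all sensing matrices and all convex rules whose number of regions is not nearly exponential in $K$. Tolerating $L$ false selections lowers the required number of measurements only to order $K^2/(L+1)$, throughout the range (6). OMP with a Gaussian matrix attains this tradeoff within a logarithmic factor.
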